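# The Memory Cost of (Certain) Halfspace Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequential learner that knows the domain distribution can often stop with a hypothesis that is $\epsilon$-accurate with probability one. The generic way to do this keeps every training example, whereas a PAC-learner can often manage with a few running averages. We ask whether this difference is forced.

We show that it is, already for affine halfspaces under the Gaussian distribution on $\mathbb R^d$. These can be PAC-learned, at constant confidence, from $O(d/\epsilon^2)$ examples with $O(d\log(d/\epsilon))$ bits of memory. We prove that for $\epsilon$ below an absolute constant, every *certain* learner with expected sample size at most $N$ needs $\Omega(d^2/(\epsilon\log^{12}N))$ bits, provided $d/\epsilon\le N\le\exp(\beta_0d^{1/8})$ for an absolute constant $\beta_0>0$. Up to logarithmic factors this is the space taken by a whole training sample, and it is attained. The lower bound makes no computational assumption. It also holds on the Boolean cube, and for every target of a threshold network that has a spare first-layer unit.

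## 1 Introduction

We consider the problem of learning a concept from random examples drawn from a known distribution (Benedek and Itai, 1988). Schuurmans and Greiner (1997) observed that a learner which chooses its own stopping time can often dispense with the failure probability of Valiant's (1984) model. They called this *certainly approximately correct* (CAC) learning. Their procedure $S$ waits until one hypothesis is $\epsilon$-close to all the concepts still consistent with the data, and no certain learner stops sooner. For half intervals on the line, $S$ uses at most $1/\epsilon$ examples on average and remembers just two of them. They left open how such procedures scale to realistic spaces, such as neural networks.

**The issue:** In general $S$ must keep track of the set of consistent concepts, and the obvious way to do so is to keep the data. One might hope for a compact summary, like the two endpoints on the line. Failing that, one might hope to buy a small memory with extra examples. We show that both hopes fail for a single threshold unit in high dimension.

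For halfspaces under the Gaussian distribution, with $\epsilon$ below an absolute constant, the situation is as follows.

| Guarantee | Expected examples | Bits of memory |
|---|---|---|
| PAC, constant confidence | $O(d/\epsilon^2)$ | $O(d\log(d/\epsilon))$ suffice |
| Certain | $O((d/\epsilon)\log(1/\epsilon))$ | $O((d^2/\epsilon)\log^2(d/\epsilon))$ suffice |
| Certain | at most $N$, with $d/\epsilon\le N\le e^{\beta_0d^{1/8}}$ | $\Omega(d^2/(\epsilon\log^{12}N))$ are necessary |

The first two rows follow from standard arguments. The third is our result. At polynomial sample sizes, certainty raises the memory requirement from nearly linear to nearly quadratic in $d$, and from logarithmic to nearly linear in $1/\epsilon$.

**Earlier work:** Raz (2016) proved that learning parities takes quadratic memory or exponentially many examples, and Garg, Raz and Tal (2018) extended this to a broad family of problems. Memory–sample trade-offs are known for linear regression (Sharan, Sidford and Valiant, 2019; OpenAI, 2026). Dagan, Kur and Shamir (2019) proved a quadratic space bound for separating an adversarial stream of points. Brown, Bun and Smith (2022) gave natural problems on which learners using nearly the minimum number of examples need memory comparable to the sample.

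All these bounds apply to learners that fail with constant probability. By the first row of the table, no argument of that kind can prove the third. To our knowledge, ours is the first memory–sample lower bound that separates certain from probable learning of halfspaces. The underlying obstacle, ruling out a small halfspace in an unknown direction, also appears in statistical query bounds for reliable learning (Diakonikolas, Ren and Zarifis, 2024).

Our proof borrows four ideas:

1. bisecting a space bounded computation, as in proof complexity (Huynh and Nordström, 2012);
2. exposing coordinates that have become predictable, as in lifting theorems (Göös, Pitassi and Watson, 2017);
3. resampling from a posterior, as in the proof of the spread lemma by Mossel et al. (2022); and
4. freezing tight constraints in a Gaussian walk (Lovett and Meka, 2012).

The new ingredient is a family of mutually consistent couplings between the data and a rival concept, each of which protects one example.

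**Overview:** Section 2 defines the model, proves the two upper bounds and states the main theorem. Section 3 introduces the coupling through a simple example. Section 4 derives the main theorem from a general coupling lemma, and Section 5 proves that lemma. Section 6 concludes.

## 2 Memory bounded certain learning

A concept is a measurable subset of $\mathbb R^d$. Examples are drawn independently from a known distribution $\mathrm P$ and labeled by a target $c$ from a known class $C$. The distance $d_{\mathrm P}(c,h)$ is the probability of the symmetric difference of $c$ and $h$. A *halfspace* is a set $\{x:\langle w,x\rangle\ge\theta\}$; as usual, $w=0$ is allowed.

We write $|\cdot|$ for the Euclidean norm, $\Pi_F$ for orthogonal projection onto a subspace $F$, and $\gamma$ for the standard Gaussian measure on $\mathbb R^d$.

**Definition 1 (CAC-learning with $M$ bits)** *A sequential learner* CAC-learns *$(C,\mathrm P)$ at accuracy $\epsilon$ if, for every target $c\in C$, with probability $1$ it stops and returns an $h$ with $d_{\mathrm P}(c,h)\le\epsilon$.*

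*It* uses $M$ bits *if between examples it is in one of at most $2^M$ states. Its next state, its decision to stop, and its hypothesis may be arbitrary measurable functions of its state, the current labeled example, the time, and a random seed.*

Thus computation, the clock, the seed and the output are all free. We first record what can be achieved with and without certainty, for $\epsilon\le1/2$.

> **Procedure AVG** $(\epsilon,\delta)$
> - Over $N=O((d+\ln(1/\delta))/\epsilon^2)$ examples, accumulate the averages $\hat p$ of $1_c(x)$ and $\hat\mu$ of $x1_c(x)$.
> - Return the halfspace of measure $\hat p$ with normal $\hat\mu$ (any normal if $\hat\mu=0$).

Figure 1: Procedure AVG

**Proposition 1** *For halfspaces under $\gamma$, AVG returns an $\epsilon$-accurate hypothesis with probability at least $1-\delta$, and uses $O(d\log N)$ bits.*

*Proof.* Constant targets are recovered exactly. Otherwise take $|w|=1$. Then $\mu=\mathrm E\,x1_c(x)=(2\pi)^{-1/2}e^{-\theta^2/2}w$. The summands are subgaussian, so with probability $1-\delta$ both $|\hat p-\gamma(c)|$ and $|\hat\mu-\mu|$ are at most $\epsilon/4$. This remains true if coordinates are clipped and rounded to $O(\log N)$ bits.

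The angle $\alpha$ between $\hat\mu$ and $w$ is then at most $\pi\epsilon/(4|\mu|)$. As a unit normal turns through angle $\alpha$, its inner product with $x$ crosses the level $\theta$ an expected $(\alpha/\pi)e^{-\theta^2/2}$ times, by Rice's formula. So the error is at most $\sqrt{2\pi}\,\epsilon/4+\epsilon/4<\epsilon$. ∎

> **Procedure STORE** $(\epsilon)$
> - Draw $n_0=O((d/\epsilon)\ln(1/\epsilon))$ examples. For each, record its label and its cell in a grid whose cells have diameter $\epsilon/4$. Start over if a coordinate exceeds $n_0d$ in absolute value.
> - Call a halfspace *possible* if it gives each recorded label to some point of the corresponding cell.
> - If some $h$ is within $\epsilon$ of every possible halfspace, return $h$. Otherwise erase the records and start over.

Figure 2: Procedure STORE, a finite precision version of $S$

**Proposition 2** *STORE CAC-learns halfspaces under $\gamma$ with expected sample size at most $2n_0$, and uses $O(n_0d\log(d/\epsilon))$ bits.*

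*Proof.* The target $c$ is always possible, so any returned hypothesis is accurate.

Suppose $d_\gamma(c,c')>\epsilon$. Consider the points where $c$ and $c'$ disagree that are more than $\epsilon/4$ from the boundary of $c'$. They have measure at least $\epsilon/2$, and one example among them makes $c'$ impossible. These sets form a family of VC dimension $O(d)$. So $n_0$ examples hit all of them with probability at least $3/4$ (Blumer et al., 1989), and then $h=c$ qualifies. An overflow has probability less than $1/4$, so each attempt succeeds with probability at least $1/2$. ∎

Our main theorem says that STORE cannot be substantially improved.

**Definition 2** *A distribution on $\mathbb R^d$ is* standard *if $\mathrm E|x|^2=d$ and $\mathrm Ee^{\langle\theta,x\rangle}\le e^{|\theta|^2/2}$ for all $\theta\in\mathbb R^d$.*

The Gaussian $\gamma$ is standard. So are the uniform distributions on $\{-1,1\}^d$ and on the sphere of radius $\sqrt d$.

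**Theorem 1** *There are absolute constants $\beta_0,\epsilon_0>0$ with the following property. Let $\mathrm P$ be standard, let $0<\epsilon\le\epsilon_0$, and let $c$ be a concept with $\mathrm P(c)\ge1/2$. Let $C$ contain $c$, and contain $c\cap H$ for every halfspace $H$.*

*Suppose a learner CAC-learns $(C,\mathrm P)$ at accuracy $\epsilon$ using $M$ bits, and its expected sample size on the target $c$ is at most $N$, where $d/\epsilon\le N\le\exp(\beta_0d^{1/8})$. Then*
$$M\ \ge\ \frac{\beta_0\,d^2}{\epsilon\ln^{12}N}.$$

Taking $c=\mathbb R^d$ gives the bound for the class of halfspaces. For example, fix $\epsilon\le\epsilon_0$ and $0<\alpha\le1$. A certain learner for halfspaces with $d^{2-\alpha}$ bits then needs $\exp(\Omega(d^{\alpha/12}))$ expected examples on some target.

**Note 1** *For halfspaces the hard target is the constant concept, but richer classes have many hard targets. Let $C_k$ be the class of all Boolean functions of $k$ halfspaces, that is, threshold networks of any depth with $k$ first-layer units. For a certain learner of $C_k$, Theorem 1 applies to* every *target in $C_{k-1}$. (Exchange the two labels if $\mathrm P(c)<1/2$.)*

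## 3 A simple example

For $b\ge1$ and $v\in\mathbb R^d$, put
$$H_v=\{x:\langle x,v\rangle\le b\sqrt d\}.$$
If $v\sim\gamma$ and $b$ is about $\sqrt{2\ln(1/\epsilon)}$, the complement of $H_v$ has measure of order $\epsilon$. Before accepting the constant concept, a certain learner must be sure, for each such $v$, that it has seen an example outside $H_v$.

To fool it, we would like to choose $v$ so that the examples it *remembers* lie inside $H_v$. We must do this without changing the distribution of $v$. Here is the simplest case, in which $K$ Gaussian examples have been remembered and $\Delta$ is their span.

**Proposition 3** *Let $\Delta$ be a uniformly random $K$-dimensional subspace of $\mathbb R^d$, with $K<d$. There is a coupling of $\Delta$ with $v\sim\gamma$ such that $\mathrm E|\Pi_\Delta v|^2=K^2/(d-1)$.*

*Proof.* Draw $y$ from the standard Gaussian on $\Delta^\perp$. Then draw a *ghost* $\Delta^\circ$ from the conditional law of $\Delta$ given $y$. This is the uniform law on $K$-dimensional subspaces of $y^\perp$. Put $v=y+\Pi_{\Delta^\circ}\xi$ for a fresh $\xi\sim\gamma$.

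Since $(y,\Delta^\circ)$ has the same law as $(y,\Delta)$, we have $v\sim\gamma$. Moreover, $\mathrm E|\Pi_\Delta v|^2=\mathrm E\operatorname{tr}(\Pi_\Delta\Pi_{\Delta^\circ})=K^2/(d-1)$. ∎

An independent $v$ would give $K$. So when $K\ll d$, we have removed almost all the variance along the real examples and restored it along imaginary ones. The argument that $v$ has the right law uses no symmetry, so it also works conditionally on other information. Section 5 uses it in that form.

This suggests the bound in Theorem 1. We can protect nearly $d$ examples. Only about an $\epsilon$ fraction of the remembered examples need protection. Remembering an example costs about $d$ bits.

## 4 Certifying with bounded memory: General theory

We prove the lower bound for a more general kind of device.

**Definition 3 (Programs)** *A* program *of length $n$ and memory $M\ge1$ has layers $0,\dots,n$, each with at most $2^M$ states. There is a start state in layer $0$ and an accepting state in layer $n$. Each pair of states $s,s'$ in layers $t-1,t$ is joined by an edge carrying a measurable set $E_t(s,s')\subseteq\mathbb R^d$.*

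*The program* accepts *$X=(x_1,\dots,x_n)$ if some path $s_0,\dots,s_n$ from the start to the accepting state has $x_t\in E_t(s_{t-1},s_t)$ for all $t$. It* excludes *$v$ if the accepted sequences lying in $(H_v)^n$ have $\mathrm P^n$-measure zero.*

The sets leaving a state may overlap, so programs may be nondeterministic. Throughout the rest of the paper, $\beta_1>0$ is a sufficiently small absolute constant, $\mathrm P$ is standard, and
$$n\ge\max(d,4)\text{ is a power of }2,\qquad \Lambda=\ln n,\qquad \Lambda^8\le\beta_1d,\qquad 1\le b\le\sqrt{2\Lambda}.\tag{1}$$

**Theorem 2** *Assume (1). Every program of length $n$ and memory $M\le\beta_1d^2e^{b^2/2}/(3\Lambda^{11})$ satisfies*
$$\mathrm P^n(X\text{ is accepted})+\gamma(v\text{ is excluded})\le1+2/n.$$

One cannot hope for a single coupling that puts all $n$ examples in $H_v$, because a typical long sample lies in no such halfspace. Instead we use one coupling for each example, and make the couplings agree on what the program remembers. A *dyadic interval* is a set obtained from $\{1,\dots,n\}$ by halving zero or more times.

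**Lemma 1 (Local couplings)** *Assume (1). For each dyadic interval $I$, let $\mu_I(X)$ be a measurable function taking at most $e^m$ values, where $m\le\beta_1d^2e^{b^2/2}/\Lambda^{11}$. Then there are laws $Q_1,\dots,Q_n$ for the pair $(X,v)$, each with marginals $\mathrm P^n$ and $\gamma$, such that:*

*(a) for each $I$, the law of $(\mu_I(X),v)$ under $Q_i$ is the same for all $i\in I$;*

*(b) $Q_i(x_i\notin H_v)\le n^{-2}$;*

*(c) every $(\mathrm P^n\times\gamma)$-null set has $Q_i$-probability at most $n^{-2}$.*

*Proof of Theorem 2.* For an accepted $X$, let $s_0,\dots,s_n$ be its lexicographically first accepting path. For $I=\{t+1,\dots,t'\}$, let $\mu_I(X)$ list $s_t$ and $s_{t'}$, and also $s_{(t+t')/2}$ if $|I|>1$. For a rejected $X$, let $\mu_I(X)$ be a special symbol. There are at most $2^{3M}+1\le e^{3M}$ values, so Lemma 1 applies.

Call an edge with set $E$ *$v$-open* if $\mathrm P(E\cap H_v)>0$. Let $Z_I$ be the event that $X$ is accepted and no path of $v$-open edges leads from $s_t$ to $s_{t'}$.

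If $I$ has halves $I'$ and $I''$, then $Z_I\subseteq Z_{I'}\cup Z_{I''}$. All three events are determined by $(\mu_I(X),v)$. By (a), the number $q_I=Q_i(Z_I)$ is the same for all $i\in I$, and
$$q_I\le q_{I'}+q_{I''}.$$

Now let $I=\{i\}$. If $Z_I$ occurs and $x_i\in H_v$, then $x_i\in E\cap H_v$ for an edge set $E$ with $\mathrm P(E\cap H_v)=0$. There are finitely many edges, so by Fubini's theorem this event is $(\mathrm P^n\times\gamma)$-null. Thus $q_{\{i\}}\le2n^{-2}$ by (b) and (c). Summing gives $q_{\{1,\dots,n\}}\le2/n$.

Finally, if $v$ is excluded then no $v$-open path leads from the start to the accepting state. So $Z_{\{1,\dots,n\}}$ occurs whenever $X$ is accepted and $v$ is excluded. The theorem follows. ∎

*Proof of Theorem 1.* We first show that many of the rivals $c\cap H_v$ are far from $c$. For a subspace $F$, for $0\le\lambda<1/2$, and for an independent $\xi\sim\gamma$,
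$$\mathrm Ee^{\lambda|\Pi_Fx|^2}=\mathrm Ee^{\sqrt{2\lambda}\langle\Pi_F\xi,x\rangle}\le\mathrm Ee^{\lambda|\Pi_F\xi|^2}=(1-2\lambda)^{-(\dim F)/2}.\tag{2}$$
The usual Chernoff calculation then gives
$$\mathrm P\big(|x|^2\ge(1+t)d\big)\le e^{-d\min(t,t^2)/8}.\tag{3}$$
Since $\mathrm E|x|^2=d$, it follows that $\mathrm E(d-|x|^2)_+=\mathrm E(|x|^2-d)_+=O(\sqrt d)$. So with probability at least $1/4$, both $x\in c$ and $|x|^2\ge d-O(\sqrt d)$.

Put $\psi(v)=\mathrm P(c\setminus H_v)$, and suppose $1\le b^4\le d$ with $d$ large. Integrating over $v$ first and using the Gaussian tail estimate gives
$$\mathrm E\psi\ge\beta_2e^{-b^2/2}/b$$
for an absolute constant $\beta_2\in(0,1)$. Definition 2 gives $\psi(v)\le\exp(-b^2d/(2|v|^2))$. Using $1/t\ge2-t$, we obtain
$$\mathrm E\psi^2\le e^{-2b^2}(1-2b^2/d)^{-d/2}=O(e^{-b^2}).$$

Choose $b$ so that $\beta_2e^{-b^2/2}/b=6\epsilon$. For small $\epsilon_0$ we have $1\le b\le\sqrt{2\ln N}$. For small $\beta_0$, the assumption on $N$ makes $d$ large and $b^4\le d$. Call $v$ *far* if $\psi(v)\ge3\epsilon$. By the Paley–Zygmund inequality,
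$$\gamma(v\text{ is far})=\Omega(b^{-2})=\Omega(1/\ln N).$$

Let $n$ be the least power of $2$ with $n\ge N^2$. Then $\Lambda\le3\ln N$, and (1) holds for small $\beta_0$. For each seed, form the program that runs the learner on examples labeled by $c$. It accepts if the learner stops by time $n$ with a hypothesis within $\epsilon$ of $c$. With two extra absorbing states, this program has memory $M+2$. By Markov's inequality, its acceptance probability averaged over seeds is at least $1-1/N$.

On sequences in $(H_v)^n$, the concepts $c$ and $c\cap H_v$ give identical labels. If $v$ is far, acceptance of such a sequence is therefore a failure of the learner on the target $c\cap H_v$. Failures have probability zero. By Fubini's theorem, almost every seed excludes almost every far $v$.

Fix such a seed whose acceptance probability is at least $1-1/N$. Since $N\ge1/\epsilon_0$ is large, $\gamma(v\text{ is far})>1/N+2/n$. So the conclusion of Theorem 2 fails for this program, and hence
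$$M+2>\frac{\beta_1d^2e^{b^2/2}}{3\Lambda^{11}}=\Omega\Big(\frac{d^2}{\epsilon\ln^{11.5}N}\Big).$$
By (1) the middle expression exceeds $4$, and the theorem follows. ∎

**Note 2** *Because programs are nondeterministic, Theorem 2 also covers a verifier that receives advice with each example from an untrusted helper who has seen all the data. It also covers $p$ passes over the same $n$ examples, with $2pM$ in place of $M$: guess the state at the start of each pass, run the passes in parallel, and check the guesses at the end.*

## 5 Constructing the couplings

We now prove Lemma 1. By (1), taking $\beta_1$ small makes $d$, $n$ and $\Lambda$ exceed any given constant. Set
$$R=1+\log_2n,\qquad \eta=\Lambda^{-1/2},\qquad B=\lceil32\Lambda^2\rceil,\qquad \kappa=\frac d{400\Lambda^3},\qquad K=\Big\lfloor\frac\kappa{200\Lambda^4}\Big\rfloor.$$
Then $R+1\le2\Lambda$, $B\le\min(33\Lambda^2,\sqrt d)$, $B(R+1)\le n$, and $K\ge20\Lambda$. By (2) with $\lambda=1/4$, every subspace $F$ of dimension at most $K$ satisfies
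$$\mathrm P\big(|\Pi_Fx|^2>10\kappa\big)\le2^{K/2}e^{-5\kappa/2}\le e^{-2\kappa}.\tag{4}$$

Fix $i$, and let $I_1\supset\dots\supset I_R=\{i\}$ be the dyadic intervals containing it. We construct $Q_i$ starting from $X\sim\mathrm P^n$.

**Exposing predictable examples:** The values $\mu_I(X)$ are arbitrary functions of the data, so we must first decide which examples count as remembered. An observer learns about $X$ in $R$ rounds, as in Figure 3.

At each moment the observer has seen the $x_j$ for $j$ in an ordered list $J$. It knows that the other examples lie in a set $A$, consisting of the values that would have produced the same announcements so far. Let $p\le1$ be the product measure of $A$. By Fubini's theorem, $p>0$ almost surely, and the conditional law of the unexposed examples is the product measure restricted to $A$ and normalized.

For $j\notin J$, let $f_j$ be the density with respect to $\mathrm P$ of the conditional law of $x_j$. Put $U_j=\{x:f_j(x)>e^\kappa\}$. These objects are recomputed after every announcement.

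> **Procedure EXPOSE** (round $r$)
> - Announce $\mu_{I_r}(X)$.
> - While some $j\notin J$ has $x_j\in U_j$ with conditional probability greater than $e^{-\kappa}$, take the least such $j$ and announce whether $x_j\in U_j$. If it is, announce $x_j$ and append $j$ to $J$.
> - If $r=R$ and $i\notin J$, announce $x_i$ and append $i$ to $J$.

Figure 3: Procedure EXPOSE

The loop ends almost surely, since each pass exposes a new example with probability greater than $e^{-\kappa}$. Let $\tau_r$ be the record of the first $r$ rounds, and let $J_r$ be the resulting list. Both $\tau_0$ and $J_0$ are empty. As a function of $X$, the record $\tau_r$ depends on $i$ only through $I_r$.

**Lemma 2** *(a) Let $r<R$. Almost surely, for all $j\notin J_r$ and all subspaces $F$ of dimension at most $K$,*
$$\Pr\big(|\Pi_Fx_j|^2>10\kappa\mid\tau_r\big)\le2e^{-\kappa}.$$
*(b) With probability at least $1-n^{-10}$, we have $|J_R|\le k$, where $k=2+4\Lambda m/\kappa$.*

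*Proof.* (a) The set $U_j$ has conditional probability at most $e^{-\kappa}$. Outside it, $f_j\le e^\kappa$. Now apply (4).

(b) Track the quantity $W=(e^{\kappa/2}/2)^{|J|}p^{-1/2}$, which starts at $1$. Suppose the values of $\mu_{I_r}(X)$ have conditional probabilities $\pi_1,\pi_2,\dots$. Announcing this value multiplies $W$, in conditional expectation, by $\sum_s\sqrt{\pi_s}\le e^{m/2}$.

Next consider a pass of the loop in which the answer is yes with probability $\pi$. A no replaces $p$ by $(1-\pi)p$. A yes replaces $p$ by $pf_j(x_j)>pe^\kappa$ and lengthens $J$ by one. The conditional expectation of the factor multiplying $W$ is therefore at most $\sqrt{1-\pi}+\pi/2\le1$.

By Fatou's lemma, just before the last step of round $R$ we have
$$\mathrm Ee^{\kappa|J|/4}\le\mathrm EW\le e^{Rm/2}\le e^{\Lambda m}.$$
So with probability at least $1-n^{-10}$, at that moment $|J|\le(4\Lambda m+40\Lambda)/\kappa\le k-1$. ∎

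**Building the rival:** There may be far more than $d$ exposed examples, so $v$ cannot be nearly orthogonal to all of them. We instead build
$$v=B^{-1/2}(z_1+\dots+z_B)$$
in $B$ stages, and protect an example only after it nears the boundary of $H_v$. Put $u_j=x_j/\sqrt d$ and
$$a_j(\ell)=B^{-1/2}\langle u_j,z_1+\dots+z_\ell\rangle.$$
Then $x_j\in H_v$ exactly when $a_j(B)\le b$. Call $j$ *active* at stage $\ell$ if $a_j(\ell')\ge b-4\eta$ for some $\ell'<\ell$.

Within stage $\ell$ we use the following notation, suppressing $\ell$.

- $g_r=(\tau_r,z_1,\dots,z_{\ell-1})$.
- $Y_r$ is the span of the $x_j$ for the first $K$ active indices in the list $J_r$, or for all of them if there are fewer.
- $\Delta_r$ is the orthogonal complement of $Y_{r-1}$ in $Y_r$.
- $\Sigma_r=\mathrm{Id}-(1-1/d)\Pi_{Y_r}$.

The spaces $\{0\}=Y_0\subseteq\dots\subseteq Y_R$ are nested, and $Y_r$ is determined by $g_r$. Stage $\ell$ is shown in Figure 4. Every draw uses fresh randomness, and conditional laws refer to the joint law constructed so far.

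> **Procedure COUPLE** (stage $\ell$)
> - Draw $y_R\sim\mathcal N(0,\Sigma_R)$.
> - For $r=R,\dots,1$: draw a ghost $\Delta_r^\circ$ from the conditional law of $\Delta_r$ given $(g_{r-1},y_r)$, draw $\xi_r\sim\gamma$, and set
> $$y_{r-1}=y_r+\sqrt{1-1/d}\;\Pi_{\Delta_r^\circ}\xi_r.$$
> - Return $z_\ell=y_0$.

Figure 4: Procedure COUPLE

Let $Q_i$ be the resulting law of $(X,v)$.

**Lemma 3** *In every stage, the conditional law of $y_r$ given $g_r$ is $\mathcal N(0,\Sigma_r)$. Moreover $v\sim\gamma$, and Lemma 1(a) holds.*

*Proof.* The first claim holds for $r=R$ by construction. Assume it for $r$. Since $\Sigma_r=\Sigma_{r-1}-(1-1/d)\Pi_{\Delta_r}$, the conditional law of $y_r$ given $(g_{r-1},\Delta_r)$ is also $\mathcal N(0,\Sigma_r)$. Adding $\sqrt{1-1/d}\,\Pi_{\Delta_r}\xi_r$ would therefore produce $\mathcal N(0,\Sigma_{r-1})$. But
$$(g_{r-1},y_r,\Delta_r^\circ)\ \text{ has the same law as }\ (g_{r-1},y_r,\Delta_r).\tag{5}$$
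So the claim holds for $r-1$. At $r=0$ it says that $z_\ell\sim\gamma$ independently of $z_1,\dots,z_{\ell-1}$. Hence $v\sim\gamma$.

For Lemma 1(a), fix $r$. We show by induction on $\ell$ that the law of $(\tau_r,z_1,\dots,z_\ell)$ depends on $i$ only through $I_r$. This is true for $\ell=0$.

In stage $\ell$, the induction hypothesis and the first claim determine the law of $(g_{r'},y_{r'})$ for every $r'\le r$. These laws determine the conditional laws used to draw $\Delta_r^\circ,\dots,\Delta_1^\circ$. The passage from $(g_r,y_r)$ to $z_\ell$ uses only these conditional laws and fresh Gaussians. So the law of $(g_r,z_\ell)$ is determined too.

Since $\tau_r$ includes $\mu_{I_r}(X)$, Lemma 1(a) follows. ∎

**The rival reveals little:** We next show that the vectors drawn carry much less than $d$ bits of information about $X$. Say that a tuple consisting of $X$ and $\ell$ vectors is *$D$-dominated on* an event $\Omega$ if its law, restricted to $\Omega$, is at most $D$ times $\mathrm P^n\times\gamma^\ell$.

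**Lemma 4** *For every stage $\ell$ and every $r$, the tuple $(X,z_1,\dots,z_{\ell-1},y_r)$ is $e^{\kappa/2}$-dominated on an event of probability at least $1-n^{-9}$. This event is determined by the variables drawn up to $y_r$.*

*Proof.* We follow the construction, starting with $X$ alone and $D=1$. Each $\mathcal N(0,\Sigma_r)$ has density at most $d^{K/2}$ with respect to $\gamma$. So drawing $y_R$ multiplies $D$ by at most $d^{K/2}$.

Consider the step from $y_r$ to $y_{r-1}$. Let $f(g,\cdot)$ be the density with respect to $\gamma$ of $y_r$ given $g_{r-1}=g$; it exists by Lemma 3. The event $f(g_{r-1},y_r)<n^{-10}$ has probability at most $n^{-10}$. Remove it from $\Omega$. On what remains, the law of the tuple is at most
$$Dn^{10}\,f(g_{r-1},y)\;\mathrm P^n(dX)\,\gamma^{\ell-1}(dz)\,\gamma(dy).$$

The step applies to $y$ a Markov kernel that depends only on $g_{r-1}$. By Lemma 3, this kernel carries $f(g_{r-1},\cdot)\gamma$ to $\mathcal N(0,\Sigma_{r-1})$. (The values of $g_{r-1}$ for which this fails have probability zero, and we discard them from both sides.) So the new tuple is $Dn^{10}d^{K/2}$-dominated.

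There are $B(R+1)\le\min(n,66\Lambda^3)$ steps in all. Each removes probability at most $n^{-10}$ and multiplies $D$ by at most $n^{10}d^{K/2}\le e^{K\Lambda}$. Finally, $66K\Lambda^4\le\kappa/2$. ∎

Applying Lemma 4 to $(X,z_1,\dots,z_B)$ proves Lemma 1(c). It remains to prove Lemma 1(b).

**Ghosts miss the examples:** Call $X$ *typical* if $|J_R|\le k$ and, for every set $V$ of at most $K$ indices,
$$\Big|\sum_{j\in V}u_j\Big|^2\le(1+1/\Lambda)|V|,\tag{6}$$
$$\big|\Pi_{\operatorname{span}\{x_s:\,s\in V\}}\,x_j\big|^2\le10\kappa\quad\text{for all }j\notin V.\tag{7}$$

There are at most $e^{2K\Lambda}$ such sets $V$. Inequality (3) also applies to $|V|^{-1/2}\sum_{j\in V}x_j$, so (6) fails for some $V$ with probability at most $e^{2K\Lambda-d/(8\Lambda^2)}$. By (4), condition (7) fails with probability at most $ne^{2K\Lambda-2\kappa}$. Together with Lemma 2(b), this shows that $X$ is typical with probability at least $1-3n^{-10}$.

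**Lemma 5** *For every stage, every $r\ge1$ and every $j$, we have $\Pr\big(|\Pi_{\Delta_r^\circ}x_j|^2>10\kappa\big)\le2n^{-9}$.*

*Proof.* We split the event according to whether $j\in J_{r-1}$.

First take $j\notin J_{r-1}$. Suppose the tuple in Lemma 4 had law $\mathrm P^n\times\gamma^\ell$, and the ghost were drawn from it by the same kernel. The ghost would then be conditionally independent of $X$ given $\tau_{r-1}$. Its dimension is at most $K$, so Lemma 2(a) would bound the probability by $2e^{-\kappa}$. By Lemma 4, the actual probability is at most $n^{-9}+2e^{-\kappa/2}$.

Now take $j\in J_{r-1}$. This part of the event is determined by $(\tau_{r-1},\Delta_r^\circ)$. By (5), its probability is unchanged if we replace the ghost by $\Delta_r$.

If $j$ is one of the indices chosen to span $Y_{r-1}$, then $\Pi_{\Delta_r}x_j=0$. Otherwise $j$ is not one of those chosen to span $Y_r$ either. For typical $X$, condition (7) then gives $|\Pi_{\Delta_r}x_j|^2\le|\Pi_{Y_r}x_j|^2\le10\kappa$. So this part has probability at most $3n^{-10}$. ∎

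Write $y_R^{(\ell)}$ for the first vector drawn in stage $\ell$, and split
$$a_j(\ell)=w_j(\ell)+e_j(\ell),\qquad w_j(\ell)=B^{-1/2}\sum_{\ell'\le\ell}\big\langle u_j,y_R^{(\ell')}\big\rangle.$$
The remainder $e_j(\ell)$ is a sum of at most $BR$ ghost terms. Given everything drawn before its $\xi_r$, each term is a centered Gaussian of variance at most $|\Pi_{\Delta_r^\circ}x_j|^2/(Bd)$.

Delete the terms for which $|\Pi_{\Delta_r^\circ}x_j|^2>10\kappa$. What remains is a martingale with conditionally Gaussian increments and total variance at most $10R\kappa/d\le1/(20\Lambda^2)$. It exceeds $\eta$ in absolute value with probability at most $2e^{-10\Lambda^2\eta^2}=2n^{-10}$.

By Lemma 5 and a union bound, with probability $1-O(n^{-7})$ no term is deleted for any $j$, and
$$|e_j(\ell)|\le\eta\quad\text{for all }j\text{ and }\ell.\tag{8}$$

**Few exposed examples become active:** Under (8), each index $j$ that ever becomes active has $w_j(\ell)\ge b-5\eta$ for some $\ell$.

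Condition on a typical $X$, and fix $V\subseteq J_R$ with $|V|=K$. Stop each $w_j$, for $j\in V$, when it first reaches $b-5\eta$, and add the stopped processes. The increment of this sum in stage $\ell$ is $B^{-1/2}\langle\sum_{j\in V'}u_j,y_R^{(\ell)}\rangle$, where $V'\subseteq V$ is the set not yet stopped.

Given the past, this increment is a centered Gaussian. By (6) and $\Sigma_R\preceq\mathrm{Id}$, its variance is at most $(1+1/\Lambda)K/B$. Hence all $K$ processes reach their threshold with probability at most
$$\exp\Big(-\frac{K(b-5\eta)^2}{2(1+1/\Lambda)}\Big)\le\big(e^{9}e^{-b^2/2}\big)^K,$$
where we used $1\le b\le\sqrt{2\Lambda}$.

The assumption on $m$ gives
$$ke^{-b^2/2}\le2+1600\beta_1d/\Lambda^7\le e^{-11}K$$
for small $\beta_1$. There are at most $(ek/K)^K$ choices of $V$. So the probability that any $K$ exposed indices all reach the threshold is at most $e^{-K}\le n^{-10}$.

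Outside these exceptional events, fewer than $K$ members of $J_R$ ever become active. Since $i\in J_R$, it follows that
$$x_i\in Y_R\quad\text{in every stage in which }i\text{ is active}.\tag{9}$$

**Completing the proof:** Except with probability $2Bn^{-8}$, every stage has
$$|\langle u_i,y_R\rangle|\le4\sqrt\Lambda\,\langle u_i,\Sigma_Ru_i\rangle^{1/2}.$$
By (6), $|u_i|^2\le2$. So every increment of $w_i$ has size at most $4\sqrt{2\Lambda/B}\le\eta$. By (9), once $i$ is active each increment has size at most $\eta/\sqrt d$. These later increments total at most $B\eta/\sqrt d\le\eta$.

If $a_i$ never reaches $b-4\eta$, then $a_i(B)\le b$. Otherwise let $\ell$ be the first stage at which it does. Then
$$a_i(B)\le a_i(\ell-1)+\eta+\eta+|e_i(B)-e_i(\ell-1)|\le b,$$
using (8). In both cases $x_i\in H_v$.

The exceptional events have total probability $O(n^{-7})\le n^{-2}$. This proves Lemma 1(b), and completes the proofs of Lemma 1 and of Theorems 1 and 2. ∎

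## 6 Conclusions

We determined, up to logarithmic factors, the memory needed to learn Gaussian halfspaces with certainty from polynomially many examples. In the parameter range of Theorem 1 it is $d^2/\epsilon$ bits. The compact summary available on the line therefore has no analogue in high dimension, and simply storing the examples is close to optimal. The cost is due to certainty itself, since any fixed positive failure probability brings it down to $O(d\log(d/\epsilon))$.

Several questions remain. We have not optimized the power of $\log N$, or the range of $N$. For networks with $k$ first-layer units, our lower bound does not grow with $k$, although one expects the true requirement to do so. Finally, Theorem 1 needs rivals that differ from the target only far from the origin, so it does not cover the class of halfspaces through the origin.
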